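# Observational Equivalence and Testable Restrictions in Algebraic Random Coefficient Models: A Local Characterization

Claude

*Autonomous unpublished manuscript*

## Abstract

We characterize what the data reveal about a nonlinear random coefficient model $Y=g(X,B)$ whose coefficient distribution need not be identified. Let $g$ be real analytic, and algebraic in the regressors. Let $X$ be independent of $B$, with support containing an open set. The functions of $g(x,b)$ satisfy a finite, possibly empty, system of linear partial differential equations in $b$. We prove that this system describes observational equivalence completely near every point outside a closed null set. Two distributions that differ only on a small cube are equivalent if and only if their difference is orthogonal to the analytic solutions on a fixed neighborhood.

A dual system governs specification testing in models that can be solved for some coefficients as algebraic functions of the others. When the regressor density is known, it determines exactly which analytic root-$n$ alternatives can be detected from the observations in a small generic window. Both results follow from an approximation theorem for algebraic kernels, which also covers Gaussian mixtures. Locality is essential: for binary response models with rational choice probabilities, global identification is undecidable.

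**Keywords:** Random coefficients, partial identification, specification testing, completeness, Runge approximation.

*JEL classification:* C12, C14

## 1 Introduction

Random coefficient models let the parameters of a structural relationship vary across individuals without a parametric assumption on their distribution. We consider

$$Y=g(X,B),\tag{1.1}$$

where $g$ is known, the vectors $Y$ and $X$ are observed, and the unobserved vector $B\in\mathbb R^d$ is independent of $X$. For most nonlinear $g$ it is not known what the data determine about $B$.

Breunig and Hoderlein [2016] observed that (1.1) can be tested without first settling identification, at the price of losing power against some alternatives. This leaves three questions. Which coefficient distributions generate the same data? Can a fixed coefficient be told from a random one? Which departures from the model can a test detect? This paper gives exact local answers to the first and third questions for algebraic models, and to the second for a subclass of them.

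The quadratic model $Y=B_0+B_1X+B_2X^2$ shows what form the answers take. For every $x$ and every smooth $h$, the function $\phi(b)=h(b_0+b_1x+b_2x^2)$ solves

$$(\partial_1^2-\partial_0\partial_2)\phi=0 .$$

Integration by parts shows that $E[\phi(B)]$ can be identified only if $\phi$ solves this equation. For polynomial $\phi$ the converse follows from conditional moments, because $E[Y^l|X]$ involves only the moments of $B$ of order $l$. The first argument works in every model. The second depends on linearity in the coefficients.

Our main result is that the converse holds locally whenever $g$ is analytic, and algebraic in $x$. Near every point outside a closed null set, an analytic feature is locally identified if and only if it solves the differential equations satisfied by the functions of $g$ (Theorem 2.2). The dimensions are arbitrary, no rank condition is imposed, and the regressors may vary on an arbitrarily small open set. The class contains polynomial and rational models, and analytic solutions of polynomial first order or equilibrium conditions.

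Exchanging the roles of observables and unobservables yields the testable restrictions. Under an invertibility condition, and algebraicity in the coefficients, they are differential equations for the conditional density of $Y$ given $X$. With a known regressor density, a test based on a small generic window of the data can detect an analytic root-$n$ alternative if and only if the alternative violates them (Theorem 2.3).

Neither answer reduces to counting dimensions or to a Jacobian rank. Let $Y=B_0+\|X-\tilde B\|$ be the delivered price at location $X$ from a supplier with unobserved mill price $B_0$ and location $\tilde B$. In the plane, the distribution of $B$ is locally identified and there is no differential restriction on the data. In three dimensions, the distribution is not identified and the data satisfy a fourth order equation.

**Extensions.** The underlying approximation theorem (Theorem 2.1) holds for every kernel that is an algebraic function times the exponential of a polynomial. It therefore applies to many mixture models. We also show that its main restrictions cannot simply be removed. Global identification is undecidable for rational kernels, and the theorem fails for a sum of three kernels of the permitted type.

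**Related Literature.** Identification in models that are linear in the coefficients is studied by Beran and Millar [1994], Hoderlein et al. [2010], Masten [2018], and Gaillac and Gautier [2021]. Fox and Gandhi [2009] treat nonlinear models through linear independence of types. Abstractly, identified means form the closed range of an adjoint operator (see Escanciano [2022]), and moment restrictions form its null space (Bonhomme [2012]). Chen and Santos [2018] relate such restrictions to local power, and our power argument follows theirs. Our contribution is to compute these spaces locally.

Two lines of work are closest. Le et al. [2026] prove that a differential equation in the parameter of a mixture kernel destroys identification, and they construct such equations by a dimension count. The necessity parts below use their argument. They prove identification for particular families, whereas we obtain a local converse for a general class and describe what remains identified when equations exist. In integral geometry, Boman and Quinto [1987] and Mazzucchelli et al. [2023] prove uniqueness for analytic Radon transforms under the Bolker condition. Those results do not need algebraicity. However, the Bolker condition includes a rank condition, which fails in the delivered price model and in all models that are not locally identified.

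Theorem 2.1 is a variable coefficient counterpart of the density of exponential solutions, due to Malgrange [1956] and Ehrenpreis [1970]. Dipierro et al. [2017] pass from the absence of differential relations to local density for fractional harmonic functions. They use a scaling symmetry that is not available here. Differential range conditions go back to John [1938].

The proof uses the regular $b$-functions of Kashiwara and Kawai [1980]. It also borrows the idea of walking between Gröbner bases (Collart et al. [1997]), the finiteness of slopes (Assi et al. [1996]), and weighted norm estimates for division (Hauser and Narváez-Macarro [2001]). The versions of these last three that we need are proved below.

**Overview of Paper.** Section 2 introduces the differential equations and states the main results. Section 3 contains the extensions, and Section 4 an application to Engel curves. All proofs are in the appendix.

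## 2 The Annihilating Equations and their Implications

### 2.1 Examples of Annihilating Equations

Throughout, analytic means real analytic, and a domain is a nonempty connected open set.

**Assumption 1.** *The vectors $X$ and $B$ are independent and take values in domains $\mathcal X\subset\mathbb R^{d_x}$ and $\mathcal B\subset\mathbb R^d$. The function $g:\mathcal X\times\mathcal B\to\mathbb R^{d_y}$ is analytic.*

Let $\mathcal A$ be the ring of analytic functions on $\mathcal B$ and $K$ its field of fractions. Let $\mathcal D$ be the ring of linear differential operators in $b$ with coefficients in $K$. Define the left ideal

$$\mathcal I_g=\{L\in\mathcal D:\ L[h(g(x,\cdot))]=0\text{ for all }x\in\mathcal X\text{ and all smooth }h\}.$$

It suffices to check this condition for $h(y)=\exp(t'y)$. Since $\mathcal D$ is left Noetherian, $\mathcal I_g$ has finitely many generators $L_1,\dots,L_N$, which we take to have coefficients in $\mathcal A$. For polynomial $g$, they can be computed by eliminating $(t,x)$ from the operators $\partial_{b_j}-t'\partial_{b_j}g$ (see Saito et al. [2000]).

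**Example 1** (Quadratic model). *If $g=b_0+b_1x+b_2x^2$, an operator belongs to $\mathcal I_g$ exactly when its symbol vanishes at all points $(t,tx,tx^2)$. Hence $\mathcal I_g$ is generated by $\partial_1^2-\partial_0\partial_2$.*

**Example 2** (Delivered prices). *Let $g=b_0+\|x-\tilde b\|$ with $d_x\ge2$ and $\mathcal B=\mathbb R\times\tilde{\mathcal B}$, where the domain $\tilde{\mathcal B}$ is disjoint from $\mathcal X$. If $d_x$ is even, then $\mathcal I_g=0$. If $d_x$ is odd, then $\mathcal I_g$ is generated by $(\partial_0^2-\sum_{j\ge1}\partial_j^2)^{(d_x+1)/2}$. This is verified in the appendix.*

### 2.2 The Approximation Theorem

Let $\mathcal Z\subset\mathbb R^p$ be a domain. An analytic function $A$ on $\mathcal Z\times\mathcal B$ is *algebraic in $z$* if it satisfies a nontrivial polynomial equation in $(z,A)$ with coefficients in $\mathcal A$. Its dependence on $b$ may be transcendental.

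**Definition 1.** *A kernel $k$ on $\mathcal Z\times\mathcal B$ is admissible if $k=Ae^{\Phi}$, where $A$ is analytic and algebraic in $z$, and $\Phi\in\mathcal A[z]$. We write $\mathcal I(k)=\{L\in\mathcal D:Lk=0\}$.*

Given $b^*\in\mathcal B$, let $U_\delta$ be the closed cube with center $b^*$ and half-width $\delta$. Let $\mathcal S_r$ be the space of real power series

$$\phi(b)=\sum_\beta\phi_\beta(b-b^*)^\beta,\qquad\sum_\beta|\phi_\beta|r^{|\beta|}<\infty,$$

that are annihilated near $b^*$ by the generators of $\mathcal I(k)$.

**Theorem 2.1.** *Let $k$ be admissible. There is a relatively closed Lebesgue null set $\mathcal E\subset\mathcal B$ with the following property. For every $b^*\in\mathcal B\setminus\mathcal E$ and $r>0$ there is $\delta\in(0,r)$ such that $U_\delta\subset\mathcal B$ and, for all finite signed measures $\nu$ on $U_\delta$,*

$$\int k(z,b)\,\nu(db)=0\ \text{ for all }z\in\mathcal Z\quad\Longrightarrow\quad\int\phi\,d\nu=0\ \text{ for all }\phi\in\mathcal S_r .$$

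*If $r$ is small enough, the converse holds as well. In that case $\mathcal S_r$ and the linear span of $\{k(z,\cdot):z\in\mathcal Z\}$ have the same closure in $C(U_\delta)$.*

By analyticity, it is enough that the first integral vanishes on an open subset of $\mathcal Z$. We call points outside $\mathcal E$ *regular*.

The difficulty is that $\nu$ acts on $k$ as a differential operator of infinite order, whose coefficients are the moments of $\nu$. We must show that every such relation is a consequence of relations of finite order. To do so, we connect the two notions by a family of Gevrey seminorms. The family is covered by finitely many intervals, and on each interval one Gröbner basis diagonalizes all the seminorms. Vanishing can then be carried from one end of the family to the other.

### 2.3 Observational Equivalence and Identified Features

**Assumption 2.** *The components of $g$ are algebraic in $x$, and the support of $X$ contains a nonempty open subset of $\mathcal X$.*

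Let $\kappa(y)$ be the Cauchy density on $\mathbb R^{d_y}$, which is proportional to $(1+\|y\|^2)^{-(d_y+1)/2}$. Under Assumptions 1 and 2, the kernel

$$k((x,y),b)=\kappa(y-g(x,b))\tag{2.1}$$

is admissible and $\mathcal I(k)=\mathcal I_g$. In this subsection and the next, regular points and $\mathcal S_r$ refer to (2.1).

Two distributions of $B$ are *observationally equivalent* if they induce the same law of $(X,Y)$. A feature of the distribution is *locally identified at $b^*$* if, for some $\delta>0$, it has the same value under any two observationally equivalent distributions that agree outside $U_\delta$. For the mean of $\phi(B)$, this is understood as $\int\phi\,d(\mu-\mu')=0$.

**Theorem 2.2.** *Let Assumptions 1 and 2 hold, and let $b^*$ be regular.*

*(i) For every sufficiently small $r$ there is $\delta>0$ such that two distributions $\mu,\mu'$ that agree outside $U_\delta$ are observationally equivalent if and only if $\int\phi\,d(\mu-\mu')=0$ for all $\phi\in\mathcal S_r$.*

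*(ii) Let $\phi$ be analytic near $b^*$. The mean of $\phi(B)$ is locally identified at $b^*$ if and only if $L_1\phi=\dots=L_N\phi=0$ near $b^*$.*

*(iii) Let $\theta$ be a vector of analytic functions on $\mathcal B$. The distribution of $\theta(B)$ is locally identified at $b^*$ if and only if $L_j\exp(t'\theta)=0$ for all $j$ and $t$. In particular, the distribution of $B$ is locally identified at $b^*$ if and only if $\mathcal I_g=0$.*

Part (i) gives the sharp identified set when the coefficients are confined to $U_\delta$. Parts (ii) and (iii) reduce local identification of marginal effects or counterfactual outcomes to differentiation.

**Remark 2.1** (Order and rank conditions). *If $d>d_x+d_y$, then $\mathcal I_g\neq0$. Indeed, by (A.1) below, the $\binom{n+d}{d}$ derivatives of $k$ of order at most $n$ lie in a $K$-vector space of dimension $O(n^{d_x+d_y})$. If instead $(t,x)\mapsto t'\partial_bg(x,b)$ has rank $d$ somewhere, then $\mathcal I_g=0$, because the principal symbol of any element must vanish on an open set. Example 2 shows that neither implication can be reversed. There $d=d_x+d_y$ and the rank is $d-1$ in every dimension.*

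### 2.4 Testing Degeneracy

We next ask whether a random coefficient can be mistaken for a fixed one. The following result covers models with a single generating equation that is noncharacteristic for the coefficient in question.

**Proposition 1.** *Let Assumptions 1 and 2 hold, and let $b^*$ be regular. Suppose that $\mathcal I_g$ is generated by one operator $L$ of order $q$, with analytic coefficients, whose coefficient on $\partial_d^q$ is nonzero at $b^*$.*

*(i) If $q\ge3$, then for small $\delta$ no distribution on $U_\delta$ with nondegenerate $B_d$ is observationally equivalent to a distribution on $U_\delta$ with degenerate $B_d$.*

*(ii) If $q\le2$, then for every small $\delta$ some absolutely continuous distribution on $U_\delta$ is observationally equivalent to a distribution on $U_\delta$ with degenerate $B_d$.*

Part (i) does not require the mean or the variance of $B_d$ to be identified. In case (ii), no test of degeneracy is consistent against all alternatives. This applies to $B_1$ in Example 1. In contrast, the distribution of $B_2$, whose degeneracy Breunig and Hoderlein [2016] test, is locally identified by Theorem 2.2 (iii).

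### 2.5 Power against Local Alternatives

Let $H_{\rm mod}$ be the hypothesis that (1.1) holds for some distribution of $B$ on $\mathcal B$. Assumption 2 is now replaced by the following condition.

**Assumption 3.** *(i) $X$ has a known, continuous, strictly positive density $f_X$ on $\mathcal X$. (ii) $\mathcal B=\mathcal B_1\times\mathcal B_2$, and for each $(x,b_2)$ the map $b_1\mapsto g(x,b_1,b_2)$ is a diffeomorphism from $\mathcal B_1$ onto a fixed domain $\mathcal Y\subset\mathbb R^{d_y}$. (iii) Its inverse $G(x,y,b_2)$ is analytic, and algebraic in $b_2$.*

Parts (ii) and (iii) hold for $Y=B_1+\tilde g(X,B_2)$ when the intercept is unrestricted and $\tilde g$ is analytic and algebraic in $b_2$. The regressors may enter through logarithms or other analytic transformations.

Write $v=(x,y)$, $V=(X,Y)$ and $J=|\det\partial_yG|$. A coefficient density $f_B$ generates the conditional density

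$$(\mathcal Rf_B)(v)=\int f_B(G(v,b_2),b_2)\,J(v,b_2)\,db_2 .$$

Consider the kernel

$$\tilde k(b,v)=J(v,b_2)\,\kappa(b_1-G(v,b_2)).$$

It is admissible, with $b\in\mathbb R^{d_y}\times\mathcal B_2$ in the role of $z$ and $v$ in the role of $b$. Its ideal consists of the operators in $v$ that annihilate $J\,h(G)$ for all $b_2$ and all smooth $h$. Let $Q_1,\dots,Q_{N'}$ be generators with analytic coefficients, and let $Q_j^*$ denote formal adjoints.

Let $U_\delta$ now be a cube around $v^*\in\mathcal X\times\mathcal Y$. A test $\tau_n$ of an i.i.d. sample of size $n$ is *based on $U_\delta$* if it uses an observation outside $U_\delta$ only through the fact that it lies outside. It has level $\alpha\in(0,1/2)$ if $\limsup_n\sup_{P\in H_{\rm mod}}E_P\tau_n\le\alpha$.

Fix a continuous, strictly positive density $f_B$. We consider alternatives $P_n$ whose density on $U_\delta$ is

$$f_X(x)\big\{(\mathcal Rf_B)(v)+n^{-1/2}\Delta(v)\big\}.\tag{2.2}$$

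**Theorem 2.3.** *Let Assumptions 1 and 3 hold. Under $H_{\rm mod}$,*

$$E\big[(Q_j^*\chi)(V)/f_X(X)\big]=0\quad\text{for all }j\text{ and all }\chi\in C_c^\infty(\mathcal X\times\mathcal Y).\tag{2.3}$$

*Let $v^*$ be regular for $\tilde k$, and let $\Delta$ be analytic near $v^*$. The following holds for all sufficiently small $\delta$.*

*(i) If $Q_j\Delta\not\equiv0$ near $v^*$ for some $j$, then one moment of the form (2.3) yields a level $\alpha$ test based on $U_\delta$ whose limiting power against (2.2) exceeds $\alpha$.*

*(ii) Otherwise, every level $\alpha$ test based on $U_\delta$ satisfies $\limsup_nE_{P_n}\tau_n\le\alpha$.*

The tests in (i) do not estimate the distribution of $B$. Part (ii) says that no other test based on the window detects any further analytic direction. In Example 2 there are no operators $Q_j$ if $d_x$ is even. If $d_x$ is odd, the single generator is $(\partial_y^2-\sum_j\partial_{x_j}^2)^{(d_x+1)/2}$.

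The theorem does not describe restrictions that link distant parts of the sample space, such as linearity of a conditional mean. Nor does it describe inequalities that bind where $f_B$ vanishes.

## 3 Extensions

### 3.1 Mixture Models

**Corollary 3.1.** *Suppose that the observables have conditional density $f_0(z)k(z,b)$ on $\mathcal Z$ given $B=b$, where $f_0>0$ and $k$ is admissible. Then conclusions (i)–(iii) of Theorem 2.2 hold at the regular points of $k$, with $\mathcal I(k)$ in place of $\mathcal I_g$.*

For these kernels, the differential barrier of Le et al. [2026] is therefore the only obstruction to local identification at regular points.

The class includes Gaussian regressions whose mean is polynomial in continuous regressors, and whose mean and covariance depend analytically on $B$, with the covariance free of the regressors. It also includes Student kernels with fixed rational degrees of freedom. For instance, for the Gaussian kernel with mean $b_1$ and variance $b_2$, the locally identified analytic means are exactly those with $\partial_2\phi=\frac12\partial_1^2\phi$.

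### 3.2 Binary Response Models and the Limits of the Characterization

Consider the model $P(Y=1|X,B)=k(X,B)$, where $X$ is independent of $B$ and uniformly distributed on the open unit ball of $\mathbb R^d$. Let $\mathcal B$ be the same ball. Let $k$ be a rational function with rational coefficients, analytic on the product of the balls and with values in $(0,1)$.

**Proposition 2.** *No algorithm decides, given $d$ and such a $k$, whether the model identifies the distribution of $B$ among compactly supported distributions. The same is true of local identification at the origin. Both statements remain true if attention is restricted to kernels with $\mathcal I(k)=0$.*

In particular, Theorem 2.1 needs both the small cube and the exceptional set. It also needs a restriction on the form of the kernel.

**Proposition 3.** *For $k(z,b)=\exp(z^2b_1)(\cosh z+b_2)$ on $\mathbb R\times\mathbb R^2$, the implication in Theorem 2.1 fails for every $b^*$, $r$ and $\delta$.*

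## 4 Application: Engel Curves

Consider the Törnqvist Engel curve

$$Y=B_1\,\frac{X-B_2}{X+B_3},\qquad\mathcal B=(0,\infty)^3,$$

where income $X>0$ varies on an interval. Here $B_1$ is the satiation level, $B_2$ is the income at which demand becomes positive, and $B_3$ governs curvature.

Direct differentiation shows that $\mathcal I_g$ contains

$$L=b_1\partial_1(\partial_3-\partial_2)-(b_2+b_3)\partial_2\partial_3 .$$

The symbol of $L$ is a nondegenerate quadratic form, and the vectors $t\,\partial_bg$ fill a two-dimensional piece of its zero set. Hence this form divides the principal symbol of every element of $\mathcal I_g$. Induction on the order shows that $L$ generates $\mathcal I_g$.

Theorem 2.2 now gives the following conclusions at every regular point.

- The marginal distribution of each of $B_1$, $B_2$ and $B_3$ is locally identified, because $L$ annihilates all functions of one coordinate.
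- None of their three covariances is locally identified, because $L(b_1b_3)=-L(b_1b_2)=b_1$ and $L(b_2b_3)=-(b_2+b_3)$. The covariance of $B_1$ with $B_2+B_3$ is.
- The marginal propensity to consume $\theta=\partial_xg$ has a locally identified mean. Its variance is not locally identified, because $L\theta^2=-2b_1^2(b_2+b_3)/(x+b_3)^4$.

## 5 Conclusion

Near a regular point, finitely many differential equations describe which analytic features an algebraic random coefficient model identifies. Under Assumption 3, a dual system describes which analytic root-$n$ alternatives a test based on a small window can detect. The results are qualitative. We have not derived rates of estimation or useful lower bounds on $\delta$, and degeneracy is characterized only in the setting of Proposition 1.

## Mathematical Appendix

The letter $C$ denotes a finite constant that may change between uses.

### Proofs of Section 2

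**Proof of Theorem 2.1.** Fix a point of $\mathcal Z$. If $r$ is small, then $k(z,\cdot)\in\mathcal S_r$ for all $z$ near this point. Together with analyticity in $z$, this gives the converse implication. The statement about closures then follows from the Hahn–Banach theorem. We prove the direct implication in six steps.

*Step 1: A finitely generated module containing $k$.* Choose a nonzero $a\in\mathcal A[z]$ such that $w=aA$ is integral over $K[z]$. Let $F\in K[z][W]$ be its minimal polynomial, monic of degree $\ell$, and put $S=a\cdot\operatorname{disc}F$.

The polynomial $F$ is absolutely irreducible. To see this, take $z_1\in\mathcal Z$ with $\operatorname{disc}F(z_1)\ne0$ in $K$. Then $(z_1,w(z_1,\cdot))$ is a smooth $K$-rational point of $\{F=0\}$. The factors of $F$ over the algebraic closure are conjugate, so all of them vanish at this point. By smoothness there is only one.

Define

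$$M=\bigoplus_{i=1}^{\ell}K[z,1/S]\,w^{i-1}e^\Phi .$$

Differentiating $F(z,w)=0$ shows that $S\,\partial w\in K[z][w]$ for every partial derivative $\partial$ in $z$ or $b$. Thus $M$ is a module over the operator ring $R=K[z]\langle\partial_z,\partial_b\rangle$. Since $k=we^\Phi/a$, induction gives, for $|\beta|\le n$,

$$\partial_b^\beta k=S^{-n-1}\sum_iP_i\,w^{i-1}e^\Phi,\qquad P_i\in K[z],\quad\deg P_i\le C(n+1).\tag{A.1}$$

Apply Lemma A.1 to $w^{i-1}$ and replace $\partial_z$ by $\partial_z-\partial_z\Phi$. This yields monic polynomials $c_i\in K[\sigma]$ of degrees $D_i$, and operators $\Theta_i$, such that

$$c_i(n)\,S^{-n-1}w^{i-1}e^\Phi=\Theta_i(n)\big[S^{-n}w^{i-1}e^\Phi\big],\qquad\Theta_i(n)=\sum_{j+|\gamma|\le D_i}\theta_{ij\gamma}(z)\,n^j\partial_z^\gamma,\tag{A.2}$$

with $\theta_{ij\gamma}\in K[z]$. Fix $n_0\ge1$ such that $c_i(n)\neq0$ in $K$ for all $n\ge n_0$.

Let $\epsilon_0,\dots,\epsilon_\ell$ be the standard basis of $R^{\ell+1}$. Define the $R$-linear map $\pi:R^{\ell+1}\to M$ by

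$$\pi\epsilon_0=k,\qquad\pi\epsilon_i=S^{-n_0}w^{i-1}e^\Phi\quad(i\ge1).$$

By (A.2), it is surjective.

*Step 2: A finite chain of orders.* The monomials $\mathfrak u=z^\alpha\partial_z^\gamma\partial_b^\beta\epsilon_i$ form a left $K$-basis of $R^{\ell+1}$. We identify a monomial with its exponent vector, whose last $\ell+1$ entries form the unit vector for $\epsilon_i$. Put

$$\operatorname{ord}\mathfrak u=|\gamma|+|\beta|,\qquad\operatorname{ex}\mathfrak u=|\alpha|+|\gamma|+1\{i\ge1\},\qquad\operatorname{wt}_s=\operatorname{ord}+s\cdot\operatorname{ex}.$$

The monomials with $\operatorname{ex}=0$ are exactly the $\partial_b^\beta\epsilon_0$.

We use three kinds of orders. Each compares two linear forms in turn and breaks remaining ties lexicographically:

- $\prec_s^+$, for $s\ge0$, compares $\operatorname{wt}_s$ and then $\operatorname{ex}$;
- $\prec_s^-$, for $s>0$, compares $\operatorname{wt}_s$ and then $-\operatorname{ex}$;
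- $\prec_\infty$ compares $\operatorname{ex}$ and then $\operatorname{ord}$.

Each is a well-order compatible with multiplication, in which a proper divisor of a monomial is smaller than the monomial.

For each order, Dickson's lemma provides a finite Gröbner basis of $\ker\pi$. Its elements have the form

$$H=\mathfrak u_H-\sum_{\mathfrak v\prec\mathfrak u_H}a_{H,\mathfrak v}\,\mathfrak v,\qquad a_{H,\mathfrak v}\in K,\tag{A.3}$$

and the leading monomial of every nonzero element of $\ker\pi$ is a multiple of some $\mathfrak u_H$. A monomial that is not such a multiple is called *standard*.

Let $I_\prec$ be the closed interval of all $s\ge0$ such that $\operatorname{wt}_s\mathfrak v\le\operatorname{wt}_s\mathfrak u_H$ for the finitely many pairs occurring in (A.3). For some $\eta>0$, the interval $I_{\prec_s^+}$ contains $[s,s+\eta]$, and $I_{\prec_s^-}$ contains $[s-\eta,s]$. The interval $I_{\prec_\infty}$ contains some number $s^*$. By compactness of $[0,s^*]$, there are numbers and orders with

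$$0=s_0\le s_1\le\dots\le s_q=s^*,\qquad[s_{j-1},s_j]\subset I_{\prec_j},\qquad\prec_q\,=\,\prec_\infty .\tag{A.4}$$

Here $\prec_1,\dots,\prec_q$ denote the selected orders.

*Step 3: The exceptional set and the seminorms.* Choose a nonzero $a_0\in\mathcal A$ that clears the denominators in $F$, $S$, the $c_i$, the $\Theta_i$, and the $q$ Gröbner bases. We can also arrange that, wherever $a_0(b)\ne0$, the polynomial $S(\cdot,b)$ is nonzero and $F(\cdot,\cdot,b)$ is irreducible over $\mathbb C$. This uses the Bertini–Noether theorem: an absolutely irreducible polynomial over an integral domain remains so under every specialization that does not annihilate a certain nonzero element (Fried and Jarden [2008, Proposition 9.4.3]).

Let $\mathcal E$ consist of the zeros of $a_0$ and the zeros of the $c_i(n)$ for $n\ge n_0$. It is a null set. It is relatively closed, because the $c_i$ are monic and their zero sets are therefore locally finite in $\{a_0\ne0\}$.

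Fix $b^*\notin\mathcal E$ and translate so that $b^*=0$. Let $\mathcal O\subset K$ be the ring of fractions whose denominator is nonzero at $0$, and let $\mathfrak m$ be its maximal ideal. Define $R_{\mathcal O}$ and $M_{\mathcal O}$ by replacing $K$ with $\mathcal O$. Then (A.1) holds over $\mathcal O$. The $c_i(n)$ are units for $n\ge n_0$, so $\pi$ maps $R_{\mathcal O}^{\ell+1}$ onto $M_{\mathcal O}$.

Reducing modulo $\mathfrak m$ gives a surjection

$$\pi_0:E\to M_0=M_{\mathcal O}/\mathfrak mM_{\mathcal O},$$

where $E$ is the real vector space with the monomials as basis. Let $\rho$ be a vector with entries at least one, indexed like the exponent vectors. For $s\ge0$ define

$$\Big\|\sum e_{\mathfrak u}\mathfrak u\Big\|_{s,\rho}=\sum|e_{\mathfrak u}|\,\rho^{\mathfrak u}\,\Gamma(2+\operatorname{wt}_s\mathfrak u),\qquad|v|_{s,\rho}=\inf\{\|e\|_{s,\rho}:\pi_0e=v\}.$$

Both are nondecreasing in each entry of $\rho$.

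Working backwards from $j=q$, use Lemma A.2 to choose $\rho_j$ for the order $\prec_j$ such that, entrywise,

$$\rho_1\ge\rho_2\ge\dots\ge\rho_q\ge\max(1,1/r).$$

From now on, constants may depend on these choices but not on $n$, $\delta$ or $\nu$.

Let $\nu$ be a signed measure on $U_\delta$, of total variation at most one, that annihilates all $k(z,\cdot)$. Put

$$m_\beta=\int b^\beta\,d\nu,\qquad T_n=\sum_{|\beta|\le n}\frac{m_\beta}{\beta!}\,\partial_b^\beta,\qquad v_n=\pi_0(T_n\epsilon_0).$$

Let $\bar\rho$ be the largest entry of $\rho_1$, and require $d\bar\rho\delta<1$. Since $|m_\beta|\le\delta^{|\beta|}$,

$$\sum_\beta\frac{|m_\beta|}{\beta!}\,\|\partial_b^\beta\epsilon_0\|_{s,\rho_j}\le\bar\rho\sum_{l\ge0}(l+1)(d\bar\rho\delta)^l<\infty .$$

Hence $(v_n)$ is a Cauchy sequence for every seminorm $|\cdot|_{s,\rho_j}$.

*Step 4: For small $\delta$, $|v_n|_{0,\rho_1}\to0$.* Write $S_0=S(\cdot,0)$, and choose $z_0\in\mathcal Z$ with $S_0(z_0)\ne0$. Since $F(\cdot,\cdot,0)$ is irreducible, its roots form a connected $\ell$-sheeted covering of $\{z\in\mathbb C^p:S_0(z)\ne0\}$. Choose $\ell$ loops at $z_0$ that carry $w$ to each of the roots.

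For some $r_0>0$, the function $S(z,b)$ is holomorphic and nonzero when $z$ is within distance $r_0$ of these loops and $b$ is complex with $|b|_\infty\le r_0$. Shrinking $r_0$ if necessary, continuation along the loops produces all the roots $w_1,\dots,w_\ell$. It also produces bounded holomorphic branches $k_j=w_je^\Phi/a$ on the polydisc of radius $r_0$ around $(z_0,0)$.

Let $\delta\le r_0/2$. The identity theorem gives $\int k_j(z,b)\,\nu(db)=0$ for every $j$. Thus $(T_nk_j)(z,0)$ is minus the tail of the integrated Taylor series, and Cauchy's inequalities give

$$|(T_nk_j)(z,0)|\le C\sum_{|\beta|>n}(\delta/r_0)^{|\beta|}\le C(2\delta/r_0)^n,\qquad|z-z_0|_\infty\le r_0 .$$

By (A.1), there are real polynomials $P_{ni}$ of degree at most $C(n+1)$ such that

$$v_n=S_0^{-n-1}\sum_iP_{ni}\,w^{i-1}e^\Phi\quad\text{in }M_0 .$$

The same expression, with $w_j(z,0)$ in place of $w$ and $\Phi$ evaluated at $b=0$, equals $(T_nk_j)(z,0)$. The Vandermonde matrix of the $w_j(z,0)$ has a bounded inverse on the polydisc. Hence $|P_{ni}|\le C(C\delta)^n$ there. Because the degrees are $O(n)$, Cauchy's inequalities and re-expansion at $z=0$ give

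$$\sum_\alpha|P_{ni,\alpha}|\,\bar\rho^{\,|\alpha|}\le C(C\delta)^n.\tag{A.5}$$

For $n\ge n_0$, let $\Xi_{ni}$ be the operator

$$\frac{\Theta_i(n)}{c_i(n)}\cdots\frac{\Theta_i(n_0)}{c_i(n_0)}$$

evaluated at $b=0$. By (A.2), $v_n=\pi_0\big(\sum_iP_{ni}\Xi_{ni}\epsilon_i\big)$.

The operator $\Xi_{l-1,i}$ has order and $z$-degree $O(l)$. On such operators, left multiplication by a coordinate of $z$ increases $\|\cdot\|_{0,\rho_1}$ by a factor at most $C$. Left multiplication by a derivative in $z$ increases it by a factor at most $Cl$. The restriction $j+|\gamma|\le D_i$ in (A.2) therefore shows that $\Theta_i(l)$ costs a factor at most $Cl^{D_i}$.

At $b=0$ we have $|c_i(l)|\ge l^{D_i}/C$ for all $l\ge n_0$. It follows that $\|\Xi_{ni}\epsilon_i\|_{0,\rho_1}\le C^n$. Together with (A.5),

$$|v_n|_{0,\rho_1}\le C(C\delta)^n .$$

Fix $\delta<r$ satisfying the earlier requirements and $C\delta<1$.

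*Step 5: Passing along the chain.* Suppose that $|v_n|_{s_{j-1},\rho_j}\to0$. By Lemma A.2 and (A.4), both $|\cdot|_{s_{j-1},\rho_j}$ and $|\cdot|_{s_j,\rho_j}$ are weighted $\ell^1$ norms in the same basis of $M_0$. Convergence in the first norm implies that every coordinate of $v_n$ tends to zero. The sequence is Cauchy in the second norm, so it converges in that norm to its coordinatewise limit. Hence $|v_n|_{s_j,\rho_j}\to0$.

If $j<q$, monotonicity in $\rho$ gives $|v_n|_{s_j,\rho_{j+1}}\to0$. Starting from Step 4, induction yields $|v_n|_{s_q,\rho_q}\to0$.

*Step 6: Elimination.* Under $\prec_\infty$, every monomial smaller than one with $\operatorname{ex}=0$ also has $\operatorname{ex}=0$. The reduction of $T_n\epsilon_0$ to standard monomials therefore uses only elements $\partial_b^\beta L\epsilon_0$, evaluated at $0$, where $L\in\mathcal I(k)$ has coefficients in $\mathcal O$. The result has the form $T_n'\epsilon_0$ with $T_n'=\sum_\beta t_{n\beta}\partial_b^\beta$. By Lemma A.2 and Step 5, $\|T_n'\epsilon_0\|_{s_q,\rho_q}\to0$.

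Let $\phi\in\mathcal S_r$. Each such $L$ annihilates $\phi$ on a dense subset of a neighborhood of $0$, and hence near $0$. Thus $(T_n\phi)(0)=(T_n'\phi)(0)$. Since $\rho_q\ge1/r$,

$$\Big|\int\phi\,d\nu\Big|=\lim_n|(T_n'\phi)(0)|\le\sup_\beta\big(|\phi_\beta|r^{|\beta|}\big)\,\lim_n\sum_\beta|t_{n\beta}|\,\beta!\,r^{-|\beta|}=0.\qquad\square$$

**Proof of Theorem 2.2.** Let $L$ have analytic coefficients. For fixed $(x,b)$, the chain rule gives

$$L[h(g(x,\cdot))](b)=(P(\partial)h)(g(x,b))$$

for a polynomial $P$ that does not depend on $h$. The Fourier transform of $\kappa$ is $e^{-\|t\|}$, which has no zeros. Hence $Lk=0$ forces $P=0$, and $\mathcal I(k)=\mathcal I_g$.

Let $\nu=\mu-\mu'$ be concentrated on $U_\delta$. For the same reason, its image under $g(x,\cdot)$ vanishes if and only if $\int k((x,y),b)\,\nu(db)=0$ for all $y$. By Assumption 2 and analyticity, observational equivalence is the vanishing of this integral for all $(x,y)$. Theorem 2.1 gives (i) and sufficiency in (ii).

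Suppose that $L_j\phi\not\equiv0$ near $b^*$. For any small $\delta$, choose a smooth $\chi$ supported in the interior of $U_\delta$ with $\int\chi L_j\phi\neq0$. The function $L_j^*\chi$ is orthogonal to every $h(g(x,\cdot))$, including the constants. Adding a small multiple of it to the uniform density on $U_\delta$ gives an observationally equivalent density with a different mean of $\phi$. This proves necessity in (ii).

The condition in (iii) says that every monomial $\theta^\alpha$ solves the equations. If it holds, these monomials lie in one space $\mathcal S_r$, because the norm defining $\mathcal S_r$ is submultiplicative. One $\delta$ then serves all of them, and moments determine compactly supported signed measures. If it fails, apply (ii) to a monomial that is not a solution. Finally, $L_j\exp(t'b)=0$ for all $t$ means that $L_j=0$. $\square$

**Proof of Proposition 1.** Take $b^*=0$.

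(i) Treat $c$ as an additional variable. The Cauchy–Kovalevskaya theorem gives an analytic solution $\phi(b,c)$ of $L\phi=0$ near $(0,0)$ with the following data on $\{b_d=c\}$: $\partial_d^2\phi=2$, and $\partial_d^j\phi=0$ for all other $j<q$. Then $\phi=(b_d-c)^2u(b,c)$ with $u>0$ near $(0,0)$. For all small $c$, the functions $\phi(\cdot,c)$ lie in one space $\mathcal S_r$.

Take $\delta$ small. Let $\mu$ and $\mu'$ be equivalent distributions on $U_\delta$, with $B_d=c$ under $\mu$. By Theorem 2.2 (i), $\int\phi(\cdot,c)\,d\mu'=0$. Hence $B_d=c$ under $\mu'$ as well.

(ii) Since $L1=0$, we have $q\ge1$. If $q=1$, replace $L$ by $\partial_dL$. Normalize the coefficient on $\partial_d^2$ to one near $0$. Write $b=(b',b_d)$, and put

$$\omega=\varepsilon^2-\|b'\|^2-|b_d|,\qquad\chi=\omega_+^3 .$$

As a distribution,

$$L^*\chi=6\,\omega_+\,(1+O(\varepsilon))\,db-6\,\omega_+^2\,db'\,\delta_0(db_d),$$

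where $\delta_0$ is the Dirac measure and the $O(\varepsilon)$ term is uniform. For small $\varepsilon$, this is a difference of two positive measures on $U_\delta$. Their masses are equal because $L1=0$. Once normalized, they are observationally equivalent, since $L\in\mathcal I_g$. $\square$

**Proof of Theorem 2.3.** The description of $\mathcal I(\tilde k)$ follows as in the proof of Theorem 2.2. Let

$$\Psi(b)=\int(Q_j^*\chi)(x,g(x,b))\,dx .$$

For $h\in C_c^\infty(\mathcal B_1)$, a change of variables gives

$$\int h(b_1)\Psi(b_1,b_2)\,db_1=\int(Q_j^*\chi)\,h(G)\,J\,dv=0 .$$

The continuous function $\Psi$ therefore vanishes. This proves (2.3).

Let $P_0$ be the null distribution generated by $f_B$. Restricting the integral that defines $\mathcal Rf_B$ to a closed ball $\mathcal C\subset\mathcal B_2$ shows that $\mathcal Rf_B$ is bounded away from zero on $U_\delta$.

(i) Choose a smooth $\chi$ supported in the interior of $U_\delta$ with $m=\int\chi\,Q_j\Delta>0$. The function $\psi=Q_j^*\chi/f_X$ is bounded and has standard deviation $\sigma_0>0$ under $P_0$. Let $\bar\psi$ and $\hat\sigma$ be its sample mean and standard deviation. Reject when

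$$\sqrt n\,\bar\psi>z_{1-\alpha}\max(\hat\sigma,\sigma_0),$$

where $z_{1-\alpha}$ is the standard normal quantile.

Any sequence of null distributions has a subsequence along which the variance of $\psi$ converges, say to $\sigma^2$. Along it, $\sqrt n\bar\psi\to N(0,\sigma^2)$ in distribution and $\hat\sigma\to\sigma$ in probability. So the test has level $\alpha$. Under $P_n$, the limits are $N(m,\sigma_0^2)$ and $\sigma_0$, and the limiting power exceeds $\alpha$.

(ii) Choose $r$ with $\Delta\in\mathcal S_r$, and take $\delta$ at most the value given by Theorem 2.1 for $\tilde k$. Suppose that a signed measure $\nu$ on $U_\delta$ annihilates $\mathcal Rh$ for all $h\in C_c^\infty(\mathcal B)$. Taking products $h=h_1(b_1)h_2(b_2)$ gives

$$\int h_1(G(v,b_2))\,J(v,b_2)\,\nu(dv)=0\quad\text{for every }b_2 .$$

Since $G(U_\delta,b_2)$ is compact, this holds for every smooth $h_1$. Thus $\nu$ annihilates $\tilde k$, and hence $\Delta$. By the Hahn–Banach theorem, for every $\eta>0$ there is $h\in C_c^\infty(\mathcal B)$ with $|\mathcal Rh-\Delta|\le\eta$ on $U_\delta$.

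Consider the coefficients with $b_2$ in the interior of $\mathcal C$ and $b_1\notin G(U_\delta\times\mathcal C)$. They form a nonempty open set, and they never produce an observation in $U_\delta$. Hence $P_0(U_\delta)<1$. Changing $h$ on this set, we may also assume that $\int h=0$.

For large $n$, the function $f_B+n^{-1/2}h$ is a density. It generates a null distribution $P_n'$. Collapse the complement of $U_\delta$ to one point. For large $n$, the squared Hellinger distance between $P_n$ and $P_n'$ is then at most $C\eta^2/n$, where $C$ does not depend on $\eta$. The corresponding product measures are within $C\eta$ in total variation. Therefore

$$\limsup_nE_{P_n}\tau_n\le\alpha+C\eta ,$$

and $\eta$ is arbitrary. $\square$

**Verification of Example 2.** Freeze the coefficients of an operator at a point $b$, which gives a polynomial $P(\partial_0,\partial)$. It suffices to test the operator on $h(y)=e^{-ty}$ with $t>0$. The condition is

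$$P(-t,\partial_u)\,e^{-t\|u\|}=0$$

for $u$ in an open set. By analyticity it then holds on the connected set $\mathbb R^{d_x}\setminus\{0\}$.

A distribution supported at the origin is one whose Fourier transform is a polynomial. So the condition says that

$$P(-t,i\xi)\,(t^2+\|\xi\|^2)^{-(d_x+1)/2}$$

is a polynomial in $\xi$ for each $t>0$. For even $d_x$, this forces $P=0$. For odd $d_x$, division in $\xi_1$ shows that it is equivalent to divisibility of $P$ by the stated operator. The same calculation applies to $G=y-\|x-\tilde b\|$, for which $J=1$. $\square$

### Proofs of Section 3

**Proof of Corollary 3.1.** Observational equivalence means that $\int k(z,b)\,(\mu-\mu')(db)=0$ for all $z$. For $L\in\mathcal I(k)$ with analytic coefficients, Fubini's theorem gives

$$\int L^*\chi\,db=\int f_0(z)\int k(z,b)\,L^*\chi(b)\,db\,dz=0 .$$

The proof of Theorem 2.2 therefore applies without change. $\square$

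**Proof of Proposition 2.** By Matiyasevich [1970], no algorithm decides whether a nonzero polynomial $P\in\mathbb Z[n_1,\dots,n_l]$ has a zero in $\mathbb Z^l$. Given $P$, put $d=2l$ and

$$\Omega_j=b_{2j-1}\partial_{2j}-b_{2j}\partial_{2j-1},\qquad\Pi=P(i\Omega)P(-i\Omega),\qquad k=\tfrac12+\varepsilon\,\Pi\,(2-x'b)^{-1}.$$

The operator $\Pi$ is nonzero, is formally self-adjoint, and has integer polynomial coefficients. Since $2-x'b>1$, a rational $\varepsilon>0$ with $0<k<1$ can be computed from the coefficients of the numerator.

Expand $k$ in powers of $x$. If $Lk=0$, then $L\Pi$ annihilates all nonconstant monomials in $b$. Hence $L\Pi=0$, and so $L=0$. Thus $\mathcal I(k)=0$.

The same expansion shows that two compactly supported distributions are observationally equivalent if and only if their difference $\nu$ satisfies $\Pi\nu=0$. Let $\vartheta_1,\dots,\vartheta_l$ be the polar angles in the $l$ coordinate planes. The operator $\Pi$ multiplies the Fourier mode $n\in\mathbb Z^l$ by $P(n)P(-n)$.

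If $P$ has no integer zero, then $\nu=0$. If $P(n)=0$, let $\nu$ have density $\cos(n'\vartheta)$ times a smooth function of the radii. It can be chosen nonzero, of total mass zero, and supported arbitrarily close to the origin. Its normalized positive and negative parts are observationally equivalent. Hence each of the two identification properties holds exactly when $P$ has no integer zero. $\square$

**Proof of Proposition 3.** Modulo $\partial_2^2$, an operator with frozen coefficients has the form $P_0(\partial_1)+P_1(\partial_1)\partial_2$. It annihilates $k$ only if

$$P_0(z^2)(\cosh z+b_2)+P_1(z^2)=0,$$

which forces $P_0=P_1=0$. So $\mathcal I(k)$ is generated by $\partial_2^2$, and $1\in\mathcal S_r$.

Take a density $u$, supported arbitrarily close to $b_1^*$, with $|u^{(j)}|\le C^{j+1}(j!)^{3/2}$. The series $\tilde u=\sum_j(-1)^ju^{(j)}/(2j)!$ converges uniformly, and

$$\int e^{z^2b_1}\tilde u\,db_1=\cosh z\int e^{z^2b_1}u\,db_1 .$$

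Choose functions $\chi_0,\chi_1$ supported near $b_2^*$ with $\int b_2^i\chi_j\,db_2=1\{i=j\}$ for $i,j\in\{0,1\}$. The measure with density

$$u(b_1)\chi_0(b_2)-\tilde u(b_1)\chi_1(b_2)$$

annihilates every $k(z,\cdot)$, but it has total mass one. $\square$

### Technical Appendix

We use two results on regular holonomic $D$-modules.

**(R1)** The structure sheaf of a smooth complex algebraic variety is regular holonomic. Direct images under algebraic morphisms preserve this property, and so does analytification (Hotta et al. [2008, Section 6.1]).

**(R2)** Let $u$ be a section of a regular holonomic module on a complex manifold with coordinates $(z,t)$. Near each point of $\{t=0\}$, there is a relation

$$c(t\partial_t)u=tP(z,t,\partial_z,t\partial_t)u,$$

where $c$ is a nonzero polynomial and $P$ has holomorphic coefficients and order at most $\deg c$ (Kashiwara and Kawai [1980]; see also Laurent [2015, Section 1 and Theorem 3.4]).

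**Lemma A.1.** *Let $K$ be a field of characteristic zero, and let $F\in K[z][W]$ be monic. Let $S\in K[z]$ be a nonzero multiple of its discriminant, and let $u\in\mathcal N=K[z,1/S][W]/(F)$. Then there are a monic $c\in K[\sigma]$, of some degree $D$, and an operator*

$$\Theta(\sigma)=\sum_{j+|\gamma|\le D}\theta_{j\gamma}(z)\,\sigma^j\partial_z^\gamma,\qquad\theta_{j\gamma}\in K[z],$$

*such that $c(n)S^{-n-1}u=\Theta(n)[S^{-n}u]$ for all integers $n$.*

*Proof.* First let $K=\mathbb C$. The module $\mathcal N$ is the direct image of the structure sheaf under an affine étale map to $\mathbb C^p$. Its direct image under the graph embedding $t=S(z)$ is $\mathcal N[\sigma]S^\sigma$. On this module, $t$ acts by $\sigma\mapsto\sigma+1$, and $t\partial_t$ acts as $-\sigma-1$. It is regular holonomic by (R1).

Let $V_D$ be the $\mathbb C[z]$-span of the elements $\sigma^j\partial_z^\gamma(uS^{\sigma+1})$ with $j+|\gamma|\le D$. At a point $z^*$ with $S(z^*)=0$, apply (R2) to $uS^\sigma$, and move $t$ and the coefficients of $P$ to the right. On $uS^{\sigma+1}$, a function $p(z,t)$ acts as $p(z,S(z))$. We conclude that $c(\sigma)uS^\sigma$ lies in the analytic stalk of $V_{\deg c}$ at $z^*$, for some monic $c$. If $S(z^*)\ne0$, this holds with $c=1$.

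The analytic local ring is faithfully flat over the algebraic one. Hence there is a polynomial $h$ with $h(z^*)\ne0$ and $h\,c(\sigma)uS^\sigma\in V_{\deg c}$. By the Nullstellensatz, finitely many such $h$ generate the unit ideal. Let $c$ now be the product of the corresponding polynomials. Since $\sigma V_D\subset V_{D+1}$, we obtain

$$c(\sigma)\,uS^\sigma\in V_{\deg c}.$$

For general $K$, the coefficients of $F$, $S$ and $u$ generate a finitely generated field $K_0$, which embeds in $\mathbb C$. With the degrees fixed, the relation just obtained is a finite linear system over $K_0$. Its unknowns are the coefficients of the monic polynomial $c$ and of the multipliers. The system is solvable over $\mathbb C$, and therefore over $K_0$. Setting $\sigma=-n-1$ and normalizing the sign completes the proof. $\square$

**Lemma A.2.** *In the setting of Step 3, let $\prec$ be one of the orders in (A.4). The images of its standard monomials form a basis of $M_0$. Write $\operatorname{NF}(v)\in E$ for the resulting representative of $v\in M_0$. There are vectors $\rho$, with arbitrarily large smallest entry, such that*

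$$|v|_{s,\rho}=\|\operatorname{NF}(v)\|_{s,\rho}\qquad\text{for all }v\in M_0\text{ and }s\in I_\prec .$$

*Proof.* Let $\mathfrak n=z^\alpha\partial_z^\gamma\partial_b^\beta$. Write $\mathfrak n\cdot\mathfrak v$ for the monomial obtained by adding exponents, and $\circ$ for composition of operators. The difference $\mathfrak n\cdot\mathfrak u_H-\mathfrak n\circ H$ has coefficients in $\mathcal O$, and it contains only monomials smaller than $\mathfrak n\cdot\mathfrak u_H$.

By induction along the well-order, the images of the standard monomials span $M_{\mathcal O}$ over $\mathcal O$. They are linearly independent over $K$, since a relation among them would have a standard leading monomial. So they form an $\mathcal O$-basis of $M_{\mathcal O}$, and hence a real basis of $M_0$.

We claim that, for suitable $\rho$ and after evaluation at $b=0$,

$$\|\mathfrak n\cdot\mathfrak u_H-\mathfrak n\circ H\|_{s,\rho}\le\|\mathfrak n\cdot\mathfrak u_H\|_{s,\rho}\qquad\text{for all }\mathfrak n,\ H\text{ and }s\in I_\prec.\tag{A.6}$$

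Given (A.6), the same induction yields $\|\operatorname{NF}(\pi_0\mathfrak u)\|_{s,\rho}\le\|\mathfrak u\|_{s,\rho}$ for every monomial. Since the norm is of $\ell^1$ type, this inequality extends to all of $E$. The normal form then attains the infimum, which proves the lemma.

It remains to prove (A.6). The order compares linear forms $l_1,l_2,\dots$ in turn. Let $\omega$ be the coefficient vector of $\sum_j\varepsilon^jl_j$, with $\varepsilon>0$ small. All entries of $\omega$ are positive, and $\omega'\mathfrak v<\omega'\mathfrak u_H$ for the finitely many pairs in (A.3). We take $\rho=\tau^\omega$ entrywise, with $\tau$ large.

Let $f=\sum_\eta f_\eta b^\eta\in\mathcal O$, and let $\alpha'$ be the exponent of $z$ in $\mathfrak v$. At $b=0$, Leibniz' rule gives

$$\mathfrak n\circ f\mathfrak v=\sum_{\eta\le\beta}\ \sum_{\lambda\le\gamma,\,\lambda\le\alpha'}\frac{\beta!}{(\beta-\eta)!}\,\frac{\gamma!}{(\gamma-\lambda)!}\,f_\eta\binom{\alpha'}{\lambda}\,\frac{\mathfrak n\cdot\mathfrak v}{\partial_b^\eta z^\lambda\partial_z^\lambda},$$

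where the last fraction denotes subtraction of exponents.

Put $j=|\eta|+|\lambda|$, $o=|\beta|+|\gamma|$ and $W=\operatorname{wt}_s(\mathfrak n\cdot\mathfrak v)\ge o$. The product of the two factorial ratios is at most $o!/(o-j)!$. The weight of the quotient monomial is at most $W-j$, and

$$\frac{o!}{(o-j)!}\,\Gamma(2+W-j)\le\Gamma(2+W).$$

Let $\rho_{\min}$ be the smallest entry of $\rho$. It follows that

$$\|\mathfrak n\circ f\mathfrak v\|_{s,\rho}\le\|\mathfrak n\cdot\mathfrak v\|_{s,\rho}\,(1+\rho_{\min}^{-2})^{|\alpha'|}\sum_\eta|f_\eta|\,\rho_{\min}^{-|\eta|}.\tag{A.7}$$

The last two factors remain bounded as $\tau\to\infty$.

For a lower monomial $\mathfrak v$ of $H$ and $s\in I_\prec$, we have

$$\|\mathfrak n\cdot\mathfrak v\|_{s,\rho}\le\tau^{\omega'(\mathfrak v-\mathfrak u_H)}\,\|\mathfrak n\cdot\mathfrak u_H\|_{s,\rho}.$$

For the leading monomial, take $f=1$ and omit the term $\lambda=0$ in the calculation leading to (A.7). This gives

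$$\|\mathfrak n\circ\mathfrak u_H-\mathfrak n\cdot\mathfrak u_H\|_{s,\rho}\le\big((1+\rho_{\min}^{-2})^{|\alpha'|}-1\big)\,\|\mathfrak n\cdot\mathfrak u_H\|_{s,\rho}.$$

The ratio of the left side of (A.6) to its right side therefore tends to zero as $\tau\to\infty$, uniformly in $\mathfrak n$, $H$ and $s\in I_\prec$. So (A.6) holds for all large $\tau$. $\square$
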